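# Using a Markov Chain to Construct an Approximation That Is Eventually Exact

Claude

*Autonomous unpublished manuscript*

AMS *subject classifications.* Primary 65C05; secondary 60J05, 62G20

Key words and phrases. Bernoulli factory, Burn-in, Exact sampling, Minorization condition, Regeneration, Split chain

**Abstract**

Consider a positive Harris recurrent Markov chain with invariant distribution $\pi$, a one-step minorization condition, and a split chain that can be simulated. Hobert, Jones and Robert used $m$ copies of the tour length $\tau$ to build an approximation of $\pi$ whose total variation error tends to zero, at rate $m^{-1/2}$ if $\tau$ has more than two moments. We replace small error by zero error. With no further assumption, we construct a sampler that, outside an event of probability exponentially small in $m$, returns an exact draw from $\pi$ whenever it halts. Its halting probability converges to any prescribed number in $(0,1)$. A second sampler always halts, obeys a smaller error bound than theirs for every chain, and is exact outside an exponentially small event if $\mathrm E[\tau\log\tau]<\infty$. We then prove a dichotomy. On any family of such chains, either no always-halting method has an asymptotically valid error bound tending to zero, or some always-halting method is eventually exact. For families defined by the law of $\tau$, the second case holds precisely when the mean is piecewise continuous. It fails for the family of all chains. We do not claim finite expected running time for the always-halting exact samplers.

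## 1 Introduction

Suppose that we wish to draw from a distribution $\pi$, and that we can simulate a Markov chain that has $\pi$ as its invariant law and regenerates at observable times. Write $\tau$ for the length of a tour between regenerations. Then
$$\pi=\sum_{t\ge1}p_tQ_t,\qquad p_t=\Pr(\tau\ge t)/\mathrm E\tau, \tag{1}$$
where $Q_t$ is the law of the $t$th state of a tour that lasts at least $t$ steps. Hobert, Jones and Robert (2003), henceforth HJR, estimate the weights $p_t$ from a pilot sample of $m$ tours. Their main result, Theorem 2, bounds the total variation error of the estimated mixture by twice the Wasserstein distance between the empirical and true laws of $\tau$. The error therefore tends to zero, and it is $O_P(m^{-1/2})$ when $\tau$ has more than two moments. No drift condition is needed.

We show that the error can be made equal to zero for all large $m$. There are three results.

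* Under the assumptions of HJR alone, the sample mean of the tour lengths yields a sampler that is eventually exact, conditionally on halting (Theorem 2). It fails to halt with a probability that is asymptotically a small constant chosen by the user. If $\mathrm E\tau^2<\infty$, the runs that halt have finite mean length.
* If $\mathrm E[\tau\log\tau]<\infty$, halting can be guaranteed as well, without knowledge of any constant (Theorem 3).
* On an arbitrary family of chains, eventual exactness with guaranteed halting is possible as soon as any always-halting method has an asymptotically valid error bound tending to zero (Theorem 4). For families defined by the law of $\tau$, we give a necessary and sufficient condition (Theorem 5).

The third result says that any rate of convergence for a problem of this kind, however it is obtained, can be upgraded to eventual exactness if running time is not restricted. It also shows that, under the assumptions of HJR alone, one cannot have both exactness and guaranteed halting.

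Later work on (1) has mostly relied on prior bounds. Jerison (2026) gives a finite-sample bound of order $m^{-1/2}\log m$ for the error in the weights, assuming a known exponential bound on the tail of $\tau$. Following Asmussen, Glynn and Thorisson (1992), Blanchet and Meng (2005) and Flegal and Herbei (2012) draw exactly from $\pi$ when a tail bound is known, with infinite expected running time. Blanchet and Thomas (2007) use a pilot run to obtain an approximate bound. Lee, Doucet and Łatuszyński (2014) achieve finite expected time for uniformly ergodic chains with an atom and a known minorization constant. On discrete spaces, Göbel, Liu, Manurangsi and Pappik (2024) convert approximate samplers into efficient exact ones when the relevant probabilities can be computed. Theorem 4 needs no such computation and holds on general spaces, but it says nothing about efficiency.

Section 2 fixes notation. The two samplers appear in Sections 3 and 4, and the dichotomy in Section 5. Section 6 discusses burn-in, and Section 7 gives examples. Proofs are in the appendices.

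## 2 The Split Chain and Its Tours

Let $P$ be a $\pi$-irreducible, positive Harris recurrent kernel on a standard Borel space $\mathsf X$, with invariant distribution $\pi$. Assume that $P(x,\cdot)\ge s(x)\nu(\cdot)$, where $\nu$ is a probability measure, $0\le s\le1$ and $\pi(s)>0$. These assumptions are in force throughout.

A step of the split chain (Nummelin; 1984) from $X_n$ produces a pair $(\delta_n,X_{n+1})$. With probability $s(X_n)$ we have $\delta_n=1$ and $X_{n+1}\sim\nu$. Otherwise $\delta_n=0$ and $X_{n+1}$ comes from the residual kernel. We assume that we can draw from $\nu$ and simulate such steps, for instance as in Mykland, Tierney and Yu (1995).

Start from $X_1\sim\nu$ and put $\tau=\min\{n\ge1:\delta_n=1\}$. The path $(X_1,\dots,X_\tau)$ is a *tour*, and successive tours are iid. Write
$$S_t=\Pr(\tau\ge t),\qquad \mu=\mathrm E\tau<\infty,\qquad Q_t=\Pr(X_t\in\cdot\mid\tau\ge t).$$
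Theorem 1 of HJR is the identity (1), that is, $\pi=\mu^{-1}\sum_tS_tQ_t$. Integrating $s$ shows that the *regeneration rate* $\theta:=\pi(s)$ equals $1/\mu$. Let $T^*$ have mass function $\{p_t\}$, so that $\mathrm ET^*=\mathrm E[\tau(\tau+1)]/(2\mu)$. We also set
$$A_j=\mathrm E\min(\tau,j),\qquad r(j)=\mu-A_j=\sum_{t>j}S_t .$$

Let $F$ be the distribution function of $\tau$. The pilot sample $\tau_1,\dots,\tau_m$ has empirical distribution function $F_m$, mean $\bar\tau_m$ and maximum $M_m$. HJR take $\hat p_t=[1-F_m(t-1)]/\bar\tau_m$ and prove that
$$\Big\|\sum_t\hat p_tQ_t-\pi\Big\|\le\sum_t|\hat p_t-p_t|\le2d_1(F_m,F)\to0\quad\text{a.s.} \tag{2}$$
Here $d_1(F_m,F)=\sum_t|F_m(t)-F(t)|$ and $\|\pi'-\pi\|=\sup_B|\pi'(B)-\pi(B)|$.

We will use the following fact several times. For a probability measure $\pi'$ and $0<\beta\le1$,
$$\beta\pi'\le\pi\quad\Longrightarrow\quad\|\pi'-\pi\|\le1-\beta . \tag{3}$$
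Indeed, the left side gives $\pi'(B)-\pi(B)\le(1-\beta)\pi'(B)$.

## 3 Approximating π from the Regeneration Rate

There is no need to estimate the whole sequence $\{p_t\}$. Fix $u\in(0,1)$ and take a coin, independent of the chain, that shows heads with probability $u$. We run the chain until the number of heads catches up with the number of tours begun.

Algorithm I:

1. Draw $X_1\sim\nu$. Set $C=1$ and $n=1$.
2. Toss the coin, and subtract one from $C$ if it shows heads. If $C=0$, output $X_n$ and stop.
3. Simulate $(\delta_n,X_{n+1})$. Add $\delta_n$ to $C$, add one to $n$, and return to step 2.

Let $N\le\infty$ be the value of $n$ at which the algorithm stops.

**Theorem 1.** *(a) If $u\le\theta$, then*
$$\Pr(N<\infty,\ X_N\in B)=(u/\theta)\,\pi(B)$$
*for every measurable $B$. If $u<\theta$, then also*
$$\mathrm E[N\mid N<\infty]=1+\frac{\mathrm ET^*-1}{1-u/\theta}.$$

*(b) If $u\ge\theta$, then $N<\infty$ a.s. and the law of $X_N$ is within $1-\theta/u$ of $\pi$.*

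*Proof.* See Appendix A. □

**Remark 1.** *The identity in (a) is a discrete form of the classical ladder height formula of ruin theory (Feller; 1971, Chapter XII; Asmussen and Schmidt; 1995). When $u=\theta$, the stopping rule is an extra head scheme (Liggett; 2002; Holroyd and Peres; 2005) used in the reverse direction. Our contribution here is to use the identity as a sampler with an estimated rate.*

The output in (a) is exact for *every* $u\le\theta$. We therefore need only an upper confidence bound for $\mu$. Such a bound is very reliable, because a mean of positive variables has an exponentially small lower tail. Fix $\varepsilon\in(0,1)$ and run Algorithm I, independently of the pilot, with
$$u_m=(1-\varepsilon)/\bar\tau_m .$$
Let $\hat\pi_m$ be the law of the output, given the pilot and given that the algorithm halts.

**Theorem 2.** *Under the assumptions of Section 2 alone, the following hold.*

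*(a) For every $m$,*
$$\|\hat\pi_m-\pi\|\le\Big(1-\frac{\bar\tau_m}{(1-\varepsilon)\mu}\Big)_+\le\frac{d_1(F_m,F)}{\mu}.$$

*(b) There is a $c>0$, depending on $F$ and $\varepsilon$, such that for every $m$,*
$$\Pr(\hat\pi_j=\pi\ \text{ for all } j\ge m)\ge1-e^{-cm}.$$
*If $\mathrm E\tau^2<\infty$, one may take $c=\varepsilon^2\mu^2/(2\mathrm E\tau^2)$.*

*(c) Almost surely, the halting probability given the pilot tends to $1-\varepsilon$. The mean of $N$, given the pilot and halting, tends to $1+(\mathrm ET^*-1)/\varepsilon$. This limit is finite if and only if $\mathrm E\tau^2<\infty$.*

*Proof.* See Appendix B. □

With a second moment, $m\ge2\log(1/\alpha)\,\mathrm E\tau^2/(\varepsilon\mu)^2$ tours give exactness with probability at least $1-\alpha$. No target accuracy enters this sample size.

**Remark 2.** *Suppose that $0<\operatorname{Var}\tau<\infty$. Take instead $u=1/(\bar\tau_m+z_\alpha\hat\sigma_m/\sqrt m)$, where $\hat\sigma_m$ is the sample standard deviation and $z_\alpha>0$ is the upper $\alpha$ normal quantile. By the central limit theorem, $u\le\theta$ with probability tending to $1-\alpha$, and the chance of not halting is $O_P(m^{-1/2})$. Thus a tabulated quantile replaces the Brownian bridge functional that HJR have to simulate.*

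**Remark 3.** *A run that will never halt cannot be recognized as such. If $u\le\theta$ and runs are restarted after $n$ steps, then (3) bounds the resulting error by $\Pr(N>n\mid N<\infty)$. This error need not be zero.*

## 4 An Approximation That Always Halts

Our second sampler adapts the rejection method of Blanchet and Meng (2005) and Flegal and Herbei (2012). We apply it to blocks of values of $t$, and we arrange that a wrong guess about the tail of $\tau$ does little harm.

Fix integers $0=t_0<t_1<\cdots$, and consider the condition
$$r(t_k)\le2^{-k}\quad\text{for all sufficiently large }k. \tag{4}$$
The user need not know where the inequality begins to hold. With $t_k=\lceil\exp(2^k)\rceil$ for $k\ge1$, condition (4) holds whenever $\mathrm E[\tau\log\tau]<\infty$, because $r(t_k)\le2^{-k}\mathrm E[\tau\log\tau;\,\tau>t_k]$. Similarly, $t_k=2^k$ works whenever $\mathrm E\tau^2<\infty$.

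To make a *trial* of a finite set $J\subset\mathbb N$, choose $U$ uniformly from $J$ and run a new tour until time $U$ or until it ends. The trial succeeds if $\tau\ge U$, and its value is then $X_U$. We also need a variant of the Bernoulli factories of Huber (2016, 2017).

**Lemma 1.** *For each $\Lambda>0$ there is an algorithm, using tosses of a coin with unknown success probability $\rho$, that halts a.s. for every $\rho\in[0,1]$. It returns 1 with probability at most $\Lambda\rho$, with equality if $\Lambda\rho\le1/2$.*

Given $M\ge1$, let $\kappa=\max\{k:t_k\le M\}$ and define
$$J_*=\{1,\dots,M\},\qquad J_k=\{t:\max(M,t_k)<t\le t_{k+1}\}\quad(k\ge\kappa).$$

Algorithm II:

1. Choose a set at random, giving weight $M$ to $J_*$ and weight $2^{1-k}$ to $J_k$.
2. If the set is $J_*$, make one trial of it. On success, output the value and stop.
3. If the set is $J_k$, apply Lemma 1 to trials of $J_k$ with $\Lambda=2^{k-1}|J_k|$. If it returns 1, make new trials of $J_k$ until one succeeds, output the value and stop.
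4. Return to step 1.

Take $M=M_m$, and let $\tilde\pi_m$ be the law of the output given the pilot.

**Theorem 3.** *For every chain, Algorithm II halts a.s., and the following hold.*

*(a) For every $m$,*
$$\|\tilde\pi_m-\pi\|\le\frac{r(M_m)}{\mu}\le\min\Big\{\frac12\sum_t|\hat p_t-p_t|,\ \frac{d_1(F_m,F)}{\mu}\Big\}.$$

*(b) If $\mathrm E\tau^a<\infty$ for some $a>1$, then with probability at least $1-\alpha$,*
$$\|\tilde\pi_m-\pi\|\le\frac{(\mathrm E\tau^a)^{1/a}}{\mu}\Big(\frac{\log(1/\alpha)}{m}\Big)^{1-1/a}.$$

*(c) If (4) holds, there is a $c>0$, depending on $F$ and $\{t_k\}$, such that for every $m$,*
$$\Pr(\tilde\pi_j=\pi\ \text{ for all } j\ge m)\ge1-e^{-cm}.$$

*If step 3 is skipped, then (a) and (b) remain true, and a draw uses at most $M_m$ steps of the split chain on average.*

*Proof.* See Appendix C, which also proves Lemma 1. □

Without step 3, this is essentially the rejection sampler of Asmussen et al. (1992) for bounded tours. Even that version improves on the rate $m^{-1/2}$ when $a>2$. Step 3 supplies exactness, but we have no finite bound on its mean cost.

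## 5 From Error Bounds to Exactness

Condition (4) is only sufficient. We now ask when any always-halting method can be eventually exact.

Let $\mathcal P$ be a family of chains on $\mathsf X$, each with a minorization as in Section 2. The user knows $\mathcal P$ but not which member is being simulated. The member is accessed through *oracles*. These include draws from $\nu$ and steps of the split chain from any chosen state. Other oracles, such as density evaluations or other Markov chains, are allowed.

A *procedure* is a measurable randomized rule that calls the oracles sequentially and halts a.s. for every member. We impose no time bound or computability requirement. An *approximation* consists of a pilot procedure and a sampling procedure that takes the pilot's result as input. We write $\hat\pi$ for the law of the sampler's output given that result.

Call $h:\mathcal P\to[0,1]$ *estimable* if, for every $\eta>0$, some procedure returns $\hat h\in[0,1]$ with $\mathrm E|\hat h-h|\le\eta$ for all members.

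**Theorem 4.** *For any family $\mathcal P$, the following are equivalent.*

*(a) There are approximations $\hat\pi_m$, whose pilots also report numbers $\hat\gamma_m\ge0$, such that for each member $\hat\gamma_m\to0$ in probability and*
$$\liminf_{m\to\infty}\Pr\big(\|\hat\pi_m-\pi\|\le\hat\gamma_m\big)>\tfrac12 .$$

*(b) There are estimable functions $g_m$ such that, for each member, $g_m\to\theta$ and $g_m\le\theta$ for all large $m$.*

*(c) There are sampling procedures $\mathcal S_1,\mathcal S_2,\dots$, and pilot procedures returning indices $\hat k_m$, with the following property. Each member has an index $k^*$ such that $\mathcal S_{k^*}$ draws exactly from $\pi$, and $\Pr(\hat k_m\ne k^*)\le2^{-m}$ for all large $m$.*

*Proof.* See Appendix D. □

Statement (a) is a weak version of the guarantee that HJR seek. It holds whenever $\|\hat\pi_m-\pi\|=O_P(\gamma_m)$ for one deterministic sequence $\gamma_m\to0$, with constants that may depend on the member: take $\hat\gamma_m=\sqrt{\gamma_m}$.

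In (c), the Borel–Cantelli lemma shows that the pilots almost surely settle on a single exact sampler. In particular, the law of the cost of a draw eventually stops changing. Here $m$ indexes the pilots and need not be the number of tours used.

Now let $\mathcal F$ be a set of mass functions on $\mathbb N$ with finite means, equipped with the total variation topology. Say that the mean is *piecewise continuous* on $\mathcal F$ if $\mathcal F$ is a countable union of relatively closed sets, on each of which the restricted mean is continuous.

**Theorem 5.** *Let $\mathsf X$ be infinite, and let $\mathcal P$ consist of all chains whose tour length has its mass function in $\mathcal F$. Suppose that the only oracles are draws from $\nu$ and steps of the split chain. Then the statements of Theorem 4 hold if and only if the mean is piecewise continuous on $\mathcal F$.*

**Corollary 1.** *In the setting of Theorem 5, let $\mathcal F$ contain all mass functions with finite mean. Then the statements of Theorem 4 fail. In particular, for any approximations $\hat\pi_m$ and any deterministic $\gamma_m\to0$, some chain has*
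$$\limsup_{m\to\infty}\Pr(\|\hat\pi_m-\pi\|>\gamma_m)\ge\tfrac12 .$$
*Moreover, no estimators $u_m$ satisfy both $u_m\to\theta$ in probability and $\Pr(u_m\le\theta)\to1$ for every chain.*

*Proof.* Both results are proved in Appendix E. □

So under the assumptions of HJR alone, no always-halting method can attach a rate to (2). The last assertion explains why $\varepsilon$ is held fixed in Theorem 2. The corollary is related to the negative results of Asmussen et al. (1992) on a priori bias reduction, but it also excludes guarantees that are only asymptotic and vary from chain to chain.

**Remark 4.** *Decompositions into closed sets play a similar role in hypothesis testing (Dembo and Peres; 1994) and in the study of discrete limits of continuous functions (Császár and Laczkovich; 1975). Our proofs borrow from both.*

## 6 An Application to Burn-in

HJR propose starting the chain from their approximation, which makes the initial bias small. On the event $\tilde\pi_m=\pi$, starting from $\tilde\pi_m$ makes the chain exactly stationary.

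The same pilot can be reused without limit. Under (4), Theorem 3 shows that the unconditional law of an entire infinite sequence of draws from $\tilde\pi_m$ is within $e^{-cm}$, in total variation, of the law of an iid sequence from $\pi$. A positive bound such as (2) cannot give this, since infinite iid sequences from distinct distributions are mutually singular.

The constant $c$ is unknown, however. As with the asymptotic guarantee of HJR, a finite pilot does not by itself certify the result.

## 7 Examples

### 7.1 The independence sampler

Let $\pi(dx)=w(x)q(dx)/Z$, where $q$ can be sampled and $w>0$ can be evaluated. The independence sampler with proposal $q$ is positive Harris recurrent (Tierney; 1994). Put $c_0=\int\min(1,w)\,dq$. Mykland et al. (1995) give the minorization
$$s(x)=c_0\min\{1,1/w(x)\},\qquad \nu(dy)=c_0^{-1}\min\{1,w(y)\}\,q(dy),$$
and its split chain can be simulated without knowing $c_0$ or $Z$.

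The toy example of HJR has an $\mathrm{Exp}(1)$ target and an $\mathrm{Exp}(\lambda)$ proposal, so $w(x)\propto e^{(\lambda-1)x}$. A tour lasts at least as long as the holding time at its first state $x$, which has mean at least $w(x)/Z$. Hence $\mathrm E\tau^2\ge\nu(w^2)/Z^2=\infty$ for $\lambda\ge2$, and their limit theorem does not cover their choice $\lambda=2.5$.

Theorem 2 applies for every $\lambda$, and so does Theorem 3(c). To see the latter, note from (1) that $r(n)/\mu$ is the stationary probability of $n$ steps without a regeneration. For $b\ge1$ we have $s\ge c_0/b$ on $\{w\le b\}$, and therefore
$$r(n)/\mu\le\pi(w>b)+n\,q(w>b)+(1-c_0/b)^n .$$
Here $q(w>b)\le Z\pi(w>b)/b$, and $\pi(w>b)$ decays at least polynomially in $b$. Taking $b=n/\log^2n$ gives $r(n)=O(n^{-\eta})$ for some $\eta>0$. Thus (4) holds with $t_k=\lceil\exp(2^k)\rceil$.

### 7.2 Families with no tail condition

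Consider any family of targets of the form in Section 7.1. We may use the independence sampler as the split chain in Theorem 4 and regard our preferred simulation method as an extra oracle. If that method has a total variation bound as in Theorem 4(a), then the family admits an eventually exact sampler. The preferred method needs no minorization condition.

Theorem 5 also covers families to which no single condition (4) applies. Let $\mathcal F$ consist of all laws with an integer mean. Within this class $r(t)$ can decay arbitrarily slowly. Yet the sets $\{f\in\mathcal F:\mu\le n,\ A_j\ge n-\frac12\}$, for $n,j\in\mathbb N$, are relatively closed and cover $\mathcal F$, and the mean equals $n$ on each. So eventual exactness is attainable.

## Appendices

## A Proof of Theorem 1

Let the chain and the coin run forever. Write $\tau_i$ for the length of tour $i$ and $H_i$ for the number of heads tossed during it. The pairs $(\tau_i,H_i)$ are iid, and $H_i$ is binomial$(\tau_i,u)$ given $\tau_i$. During tour $i$, the counter equals $i$ minus the number of heads so far.

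Fix $j\ge0$ and $t\ge1$. Let $b$ be the number of heads among the first $t-1$ tosses after tour $j$. The algorithm stops at the $t$th state of tour $j+1$ exactly when that tour has length at least $t$, the toss at that state is a head, and
$$H_1+\dots+H_i\le i-1\quad(1\le i\le j),\qquad H_1+\dots+H_j+b=j .$$
By subtraction, the displayed conditions are equivalent to
$$b+H_j+\dots+H_{j-i+1}>i\quad(0\le i<j),\qquad b+H_j+\dots+H_1=j. \tag{5}$$
Tour $j+1$, the tosses after tour $j$, and the first $j$ pairs are independent. Reversing the order of those pairs preserves their joint law.

Let $(\tau_i',H_i')$ be iid copies of $(\tau_1,H_1)$, let $b_t$ be an independent binomial$(t-1,u)$ variable, and put
$$I_t=\min\{i\ge0:b_t+H_1'+\dots+H_i'=i\}.$$
The walk $b_t+\sum_{l\le i}(H_l'-1)$ decreases by at most one at each step. After reversal, (5) therefore says that $I_t=j$. Summing over $j$ and $t$ gives, for $\phi\ge0$,
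$$\mathrm E[\phi(N);\,N<\infty,\,X_N\in B]=u\sum_tS_tQ_t(B)\,\mathrm E\big[\phi(t+\tau_1'+\dots+\tau_{I_t}');\,I_t<\infty\big]. \tag{6}$$

The variable $I_t$ is distributed as the total size of a Galton–Watson process with $b_t$ ancestors and offspring variable $H_1$. We have $\mathrm EH_1=u\mu$ and $\Pr(H_1=0)>0$. Let $\sigma$ be the extinction probability from one ancestor, and put $z=1-u+u\sigma$. Then $\sigma=\mathrm E\sigma^{H_1}=\mathrm Ez^\tau$ and $\Pr(I_t<\infty)=\mathrm E\sigma^{b_t}=z^{t-1}$. Hence
$$\Pr(N<\infty,X_N\in B)=u\sum_tz^{t-1}S_tQ_t(B). \tag{7}$$

If $u\mu\le1$, then $\sigma=z=1$, and (7) equals $u\mu\,\pi(B)$. If $u\mu<1$, then $\mathrm EI_t=u(t-1)/(1-u\mu)$. By Wald's identity,
$$\mathrm E[t+\tau_1'+\dots+\tau_{I_t}']=t+\mu\,\mathrm EI_t=1+\frac{t-1}{1-u\mu}.$$
Insert this in (6) and divide by $u\mu$. This proves (a), and also (b) for $u=\theta$.

If $u\mu>1$, then $\sigma<1$, and the total mass in (7) is
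$$u\,\frac{1-\mathrm Ez^\tau}{1-z}=\frac{u(1-\sigma)}{1-z}=1 .$$
The measure (7) is at most $u\mu\,\pi$, so (3) completes the proof of (b).

## B Proof of Theorem 2

Theorem 1 gives $\|\hat\pi_m-\pi\|\le(1-\theta/u_m)_+$, which is the first bound in (a). The second follows from $|\bar\tau_m-\mu|\le d_1(F_m,F)$.

For (b), put $c(\lambda)=-\lambda(1-\varepsilon)\mu-\log\mathrm Ee^{-\lambda\tau}$. Since $c(0)=0$ and $c'(0+)=\varepsilon\mu$, we can choose $\lambda>0$ with $c(\lambda)>0$. The variables
$$W_j=e^{-\lambda j\bar\tau_j}\big/(\mathrm Ee^{-\lambda\tau})^j$$
form a nonnegative martingale with mean one. If $\hat\pi_j\ne\pi$ for some $j\ge m$, then (a) gives $\bar\tau_j<(1-\varepsilon)\mu$, and so $W_j\ge e^{mc(\lambda)}$. By the maximal inequality, this has probability at most $e^{-mc(\lambda)}$.

If $\mathrm E\tau^2<\infty$, then $\log\mathrm Ee^{-\lambda\tau}\le-\lambda\mu+\lambda^2\mathrm E\tau^2/2$. The choice $\lambda=\varepsilon\mu/\mathrm E\tau^2$ gives the stated constant.

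Finally, $u_m/\theta\to1-\varepsilon$ a.s., so (c) follows from Theorem 1(a).

## C Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* For any $\Lambda'>0$ we can produce a coin with probability $\Lambda'\rho/(1+\Lambda'\rho)$ as follows. With probability $1/(1+\Lambda')$ return 0. Otherwise toss the given coin, return 1 on success, and start again on failure.

Put $\Lambda_1=\Lambda$ and $\Lambda_{j+1}=2^{2^{-j}}\Lambda_j$, so that $\Lambda_j<2\Lambda$. Start a walk at $i=1$ in stage $j=1$. In stage $j$ the walk moves down by one with probability $\Lambda_j\rho/(1+\Lambda_j\rho)$, and up by one otherwise. On reaching 0, return 1. On reaching $2^j$, return 0 with probability $1/2$, and otherwise pass to stage $j+1$.

Each stage ends a.s. and is followed by another with probability at most $1/2$. So the algorithm halts a.s. Consider the process that equals $(\Lambda_j\rho)^i$ while the algorithm runs, and equals the returned value afterwards. It is a martingale within each stage. It is also one across stages, because $(\Lambda_{j+1}\rho)^{2^j}=2(\Lambda_j\rho)^{2^j}$.

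This martingale is nonnegative and starts at $\Lambda\rho$, so Fatou's lemma gives the inequality. If $\Lambda\rho\le1/2$, it is bounded by one, and equality holds. □

*Proof of Theorem 3.* A trial of $J$ succeeds with a value in $B$ with probability $|J|^{-1}\sum_{t\in J}S_tQ_t(B)$. For $J_k$, the quantity $\Lambda\rho$ in Lemma 1 is therefore $2^{k-1}\sum_{t\in J_k}S_t$. The lemma returns 1 with probability $w_k\Lambda\rho$ for some $w_k\in[0,1]$, and we may take $w_k=1$ if $r(t_k)\le2^{-k}$. It a.s. never returns 1 when $\rho=0$, so step 3 ends a.s.

One pass through the algorithm thus outputs according to a positive constant multiple of
$$\sum_{t\le M}S_tQ_t+\sum_{k\ge\kappa}w_k\sum_{t\in J_k}S_tQ_t. \tag{8}$$
This measure is at most $\mu\pi$ and has mass at least $A_M\ge1$. Hence the algorithm halts a.s. and $A_M\tilde\pi_m\le\mu\pi$. By (3), the error is at most $r(M)/\mu$.

With $M=M_m$, we have $F_m(t)=1$ for $t\ge M$, so $d_1(F_m,F)\ge r(M)$. Also $\hat p_t=0$ for $t>M$, so
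$$\tfrac12\sum_t|\hat p_t-p_t|=\sum_t(p_t-\hat p_t)_+\ge r(M)/\mu .$$
This proves (a).

For (b), Hölder's inequality gives $r(M)\le(\mathrm E\tau^a)^{1/a}S_{M+1}^{1-1/a}$. For $0<x<1$, let $t_x=\max\{t:S_t>x\}$. The event $S_{M_m+1}>x$ requires every $\tau_i$ to be less than $t_x$. Its probability is therefore at most $(1-x)^m\le e^{-mx}$ (compare Jerison; 2026, Lemma 2.5). Take $x=m^{-1}\log(1/\alpha)$. If this is at least one, the claim is trivial.

For (c), suppose that the inequality in (4) holds for all $k\ge k_0$, where $k_0\ge1$. Let $t^*$ be the smaller of $t_{k_0}$ and the essential supremum of $\tau$, so that $S_{t^*}>0$. If $M\ge t^*$, then either $r(M)=0$ or every $w_k$ in (8) equals one. In both cases the output is exact. Since $M_m$ is nondecreasing and $\Pr(M_m<t^*)=(1-S_{t^*})^m$, we may take $c=S_{t^*}$.

Skipping step 3 amounts to setting $w_k=0$, which affects neither (a) nor (b). The number of trials then has mean $M/A_M$, and each trial takes at most $A_M$ steps on average. Wald's identity gives the cost bound. □

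## D Proof of Theorem 4

The mean of a $[0,1]$-valued output of a procedure is estimable, by averaging. Uniform limits of estimable functions are estimable, and so are continuous functions, from $[0,1]^n$ to $[0,1]$, of finitely many of them. By Markov's inequality, an estimable function can be estimated to any accuracy with any prescribed probability less than one.

The following lemma is the argument of Keane and O'Brien (1994) in the present language.

**Lemma 2.** *If $h$ is estimable and $\eta\le h\le1-\eta$ for a constant $\eta>0$, then some procedure returns 1 with probability exactly $h$ for every member.*

*Proof.* Put $h_1=h$. Suppose that $h_j$ is estimable and $|h_j-h|\le(1-2^{1-j})\eta$. Estimate $h_j$ with mean absolute error at most $2^{-j}\eta$, and return 1 with probability equal to the estimate. The resulting coin has a success probability $c_j$ that is estimable and satisfies $|c_j-h_j|\le2^{-j}\eta$.

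Put $h_{j+1}=2h_j-c_j$. Then $|h_{j+1}-h|\le(1-2^{-j})\eta$, so $h_{j+1}$ takes values in $[0,1]$ and is estimable. By induction, $h=\sum_{j\le n}2^{-j}c_j+2^{-n}h_{n+1}$ for all $n$. Hence $h=\sum_j2^{-j}c_j$, and it suffices to toss the $j$th coin with probability $2^{-j}$. □

**(a) implies (b).** Run pilot $m$ and make $m^3$ independent draws from $\hat\pi_m$. Take one step of the split chain from each, and let $\bar\delta$ be the fraction of these steps that regenerate. By Chebyshev's inequality, $|\bar\delta-\hat\pi_m(s)|\le1/m$ with probability at least $1-1/(4m)$. Also $|\hat\pi_m(s)-\theta|\le\|\hat\pi_m-\pi\|$.

Put $L_m=(\bar\delta-\hat\gamma_m-1/m)_+$. By (a), each member has a $\beta>1/2$ such that, for every $\eta>0$,
$$\Pr(\theta-\eta\le L_m\le\theta)\ge\beta\quad\text{for all large }m. \tag{9}$$
Let $L_m'$ be the median of $2m+1$ independent copies of $L_m$. By Hoeffding's inequality, for large $m$ it lies in $[\theta-\eta,\theta]$ except with probability at most $\exp\{-4m(\beta-\frac12)^2\}$.

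The function $g_m=(\mathrm EL_m'-1/m)_+$ is estimable. It is at most $\theta$ for large $m$, and $\liminf g_m\ge\theta-\eta$ for every $\eta$. This is (b).

**(b) implies (c).** The functions $v_j=1/A_j$ are estimable and decrease to $\theta$. For $k,j\ge1$, define
$$\ell_{k,j}=\max\{1/k,\,g_k,\dots,g_{k+j}\},\qquad u_k=\inf_j\max(v_j,\ell_{k,j}),\qquad D_k=\sum_j2^{-j}(\ell_{k,j}-v_j)_+ .$$
The formula for $u_k$ is the standard way to insert a continuous function between two semicontinuous ones. We need three facts.

*First,* $\max(\theta,1/k)\le u_k\le1$, and $u_k$ is estimable. The bounds are immediate. For estimability, note that $\ell_{k,j}$ increases with $j$ to a limit that is at least $\theta$, because $g_m\to\theta$. Hence $(v_j-\ell_{k,j})_+\to0$ for every member.

Given $\eta>0$, estimate this quantity for $j=1,2,\dots$, each time to within $\eta$ with failure probability at most $\eta2^{-j}$. Stop at the first estimate that is at most $2\eta$. By the Borel–Cantelli lemma, this happens a.s. If no estimate has failed, then $v_j-\ell_{k,j}\le3\eta$ at the stopping index. For all $i>j$ we then have
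$$\max(v_i,\ell_{k,i})\ge\ell_{k,j}\ge\max(v_j,\ell_{k,j})-3\eta .$$
So $u_k$ is within $3\eta$ of $\min_{i\le j}\max(v_i,\ell_{k,i})$. Estimating this last function with mean error at most $\eta$ gives an estimate of $u_k$ with mean error at most $5\eta$.

*Second,* $D_k$ is estimable, being a uniform limit of estimable functions. If $D_k=0$, then $\ell_{k,j}\le v_j$ for all $j$, and so $u_k=\inf_jv_j=\theta$.

*Third,* each member has $D_k=0$ for all large $k$. Indeed, for large $k$, (b) gives $\ell_{k,j}\le\theta\le v_j$ for all $j$.

We now define the samplers. Lemma 2 provides a coin with probability $u_k/2\in[1/(2k),1/2]$. Retaining each regeneration with probability $1/2$ gives the split chain of the minorization $(s/2,\nu)$, whose regeneration rate is $\theta/2$. Let $\mathcal S_k$ be Algorithm I for this split chain and this coin, with each toss made from fresh oracle calls. Since $u_k/2\ge\theta/2$, Theorem 1 shows that $\mathcal S_k$ halts a.s. for every member. It is exact whenever $D_k=0$.

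Pilot $m$ estimates $D_1,\dots,D_m$ to within $1/m$, with total failure probability at most $2^{-m}$. It returns the least $k$ whose estimate is at most $1/m$, or $m$ if there is none. Let $k^*=\min\{k:D_k=0\}$. Once $m\ge k^*$ and $D_k>2/m$ for all $k<k^*$, the pilot returns $k^*$ unless an estimate fails. This is (c).

**(c) implies (a).** Use the sampler $\mathcal S_{\hat k_m}$ and report $\hat\gamma_m=0$. □

## E Proofs of Theorem 5 and Corollary 1

*Sufficiency.* We first show that every continuous $g:\mathcal F\to[0,1]$ is estimable from tour lengths. By Scheffé's lemma, the $\ell_2$ and total variation topologies agree on mass functions. An empirical mass function based on $n'$ tours has mean squared $\ell_2$ error at most $1/n'$.

So at stage $n=1,2,\dots$ we can compute an empirical $f_n$ satisfying $\Pr(\|f_n-f\|_2>1/n)\le\eta2^{-n}$ for every true mass function $f$. Stop if the set $\{f'\in\mathcal F:\|f'-f_n\|_2\le1/n\}$ is nonempty and $g$ varies by at most $\eta$ on it, and return one of these values of $g$. The rule is measurable because $f_n$ has countably many possible values. It halts a.s., by continuity at $f$ and the Borel–Cantelli lemma. Its mean error is at most $2\eta$.

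Suppose now that the mean is piecewise continuous. Taking finite unions, we may assume that the closed sets $\mathcal F_m$ increase to $\mathcal F$. By Tietze's theorem, the restriction of $1/\mu$ to $\mathcal F_m$ extends to a continuous $g_m:\mathcal F\to[0,1]$. Each $g_m$ is estimable, and for each member $g_m=\theta$ for large $m$. So Theorem 4(b) holds.

*Necessity.* Identify a countably infinite subset of $\mathsf X$ with $\mathbb N$. For $f\in\mathcal F$, consider the chain that moves from $x$ to $x-1$ for $x\ge2$, and from 1 to a draw from $f$. All other states move to 1. Take $s=I_{\{1\}}$ and $\nu=f$. This chain satisfies the assumptions of Section 2, and its tour length has mass function $f$. For these chains, every oracle answer is either known in advance or a fresh draw from $f$.

Every estimable function is continuous in $f$ on this subfamily. To see this, fix $f$ and a procedure with output in $[0,1]$. Choose $n$ so that, under $f$, it halts within $n$ draws with probability at least $1-\eta$. By coupling the first $n$ draws, its mean outputs under $f$ and $f'$ differ by at most $\eta+n\|f-f'\|$. The mean output is thus continuous, and an estimable function is a uniform limit of mean outputs.

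Assume Theorem 4(b), and define $u_k$ and $D_k$ as in Appendix D. Both are continuous in $f$. The sets $\{f:D_k=0\}$ are therefore relatively closed. They cover $\mathcal F$, and on the $k$th of them the mean equals the continuous function $1/u_k$. □

*Proof of Corollary 1.* The set of all mass functions with finite mean is complete in the metric $\sum_tt|f(t)-f'(t)|$. Subsets that are relatively closed in total variation are closed in this metric. If the mean were piecewise continuous, Baire's theorem would show that one of the pieces contains a ball of radius $2\eta$, with $0<\eta<1$. Let $f$ be its center and $\mu$ the mean of $f$. Put
$$f_n=(1-\eta/n)f+(\eta/n)I_{\{n\}} .$$
For $n>\mu$ these laws lie in the ball. They converge to $f$ in total variation, but their means tend to $\mu+\eta$. This contradicts continuity on that piece.

By Theorem 5, the statements of Theorem 4 fail. Taking $\hat\gamma_m=\gamma_m$ in (a) gives the assertion about rates. Finally, estimators $u_m$ as in the last assertion, once truncated to $[0,1]$, would satisfy (9). The median argument in Appendix D would then give (b), which is impossible. □
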